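# Biharmonic Distance and the Performance of Switched Second-Order Consensus Networks of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract**—In second-order consensus with white-noise disturbances, biharmonic distances determine the steady-state variances, and removing links permanently can only increase the total variance. We show that removing links intermittently can decrease it by an unbounded factor. Every connected graph of bounded degree has a periodic on–off schedule whose total variance is at most a constant times the geometric mean of the static first- and second-order total variances. The constant and the period depend only on the degree bound. The analogous bound can be attained, at the ends of the periods, for any chosen vertex or pair of vertices. On paths and cycles with $N$ vertices, the total variance falls from $\Theta(N^4)$ to $\Theta(N^3)$, which is optimal among open-loop schedules. More generally, the geometric mean is the best possible bound in terms of the orders of the two static total variances. In contrast, no such schedule brings the long-run total variance of a first-order system below two thirds of its static value.

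**Index Terms**—Network coherence, biharmonic distance, resistance distance, switched systems, second-order consensus

## I. Introduction

Agents that run a consensus protocol under persistent noise fluctuate around their average. Yi, Yang, Zhang, and Patterson [1] described these fluctuations for the second-order protocol in which one Laplacian couples both positions and velocities. They expressed the pairwise, vertex, and total variances through biharmonic distances. They also compared the total variance $H_{\rm SO}$ with its first-order counterpart $H_{\rm FO}$, which is governed by resistance distances. On paths and cycles, the two have orders $N^4$ and $N^2$.

Their formula implies that weakening or deleting a link never lowers $H_{\rm SO}$. One might therefore expect a network with unit-gain links to perform best when every link is always on.

In this paper, we show that this expectation is correct up to a constant for first-order systems, and can be wrong by a factor of order $N$ for second-order systems. We keep the protocol of [1] and only switch links off according to a fixed periodic timetable. The agents receive no memory, no absolute measurements, and no negative or asymmetric gains. On every connected graph of bounded degree, some timetable achieves total variance
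$$O\big(\sqrt{H_{\rm FO}H_{\rm SO}}\big).$$
We prove a matching lower bound for paths, for cycles, and for a family that realizes every pair of orders of $H_{\rm FO}$ and $H_{\rm SO}$ possible at bounded degree.

The main tool is a description of everything that switching can do: it can apply to the deviations from the average any linear map with determinant in $(0,1)$. Small groups of agents can therefore store numbers in their relative velocities, and use them to damp the slow modes of the network.

These are existence results. The constants are very large, and the timetable requires knowledge of the graph and an exact common clock.

*Related work:* Bamieh et al. [2] derived the static scaling laws on tori. Tegling et al. [3] showed that a class of time-invariant dynamic controllers cannot improve these laws using relative measurements alone. Lin et al. [4] obtained improvements for one-dimensional formations from asymmetric gains. For switched networks, Mao et al. [5] chose switching times that ensure second-order consensus, Cen et al. [6] analyzed noisy consensus under Markov switching, and Jeter et al. [7] studied oscillators that synchronize at selected on–off rates. We know of no earlier result in which on–off switching lowers the order of the variance of the protocol in [1].

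Several ideas below are classical. Open-loop modulation of parameters is the subject of vibrational control [8]. The closure-and-interior argument in Appendix B comes from control on Lie groups [9]. The damping that we synthesize is that of Zener's standard linear solid [10], and its analysis uses Morawetz's device of integrating a solution in time [11]. The lower bound uses a propagation estimate of Lieb–Robinson type [12].

Section II defines the model, and Section III determines the attainable transition matrices. Section IV proves the second-order bounds, and Section V treats first-order systems. Section VI gives examples, and Section VII concludes.

## II. Preliminaries

### A. Concepts and Notation

Throughout, $\mathcal G=(\mathcal V,\mathcal E)$ is a connected simple graph with $N\ge2$ vertices and degrees at most $\Delta$. For a pair $e=\{j,k\}$, put $b_e=e_j-e_k$, with either sign. The Laplacian $L=\sum_{e\in\mathcal E}b_eb_e^\top$ has eigenvalues $0=\lambda_0<\lambda_1\le\dots\le\lambda_{N-1}\le2\Delta$. We write $L^\dagger$ for its pseudoinverse, $L^{2\dagger}=(L^\dagger)^2$, and $\Pi$ for the orthogonal projection onto $\mathbf 1^\perp$. The resistance and biharmonic distances are given by
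$$d_R(j,k)=b_e^\top L^\dagger b_e,\qquad d_B^2(j,k)=b_e^\top L^{2\dagger}b_e .$$

The Euclidean norm is $|\cdot|$, and matrix norms are spectral norms. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Delta$ and may change between occurrences.

### B. System Dynamics

**Definition II.1.** A *schedule* is a family of deterministic measurable gains $a_e(t)\in[0,1]$, $e\in\mathcal E$. It is *on–off* if the gains take values in $\{0,1\}$ and switch finitely often in bounded intervals.

With $L(t)=\sum_ea_e(t)b_eb_e^\top$, the second-order system is
$$\ddot x=-L(t)(x+\dot x)+w, \tag{1}$$
where $w$ has independent unit white-noise entries. Variances are computed with the system starting from the zero state.

### C. Performance Measures

Let $\Sigma(t)$ be the covariance of $\Pi x(t)$. The pairwise, vertex, and total variances at time $t$ are $b_e^\top\Sigma(t)b_e$, $\Sigma_{jj}(t)$, and $\operatorname{tr}\Sigma(t)$. When all links stay on, $\Sigma(t)$ increases to $\frac12L^{2\dagger}$ [1]. The static total variances of the two orders are
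$$H_{\rm SO}=\frac12\sum_{i\ge1}\lambda_i^{-2},\qquad H_{\rm FO}=\frac12\sum_{i\ge1}\lambda_i^{-1}.$$
The same formulas hold for weighted Laplacians, so no constant schedule improves on these values.

**Definition II.2.** The *switched total variance* $H_{\rm SW}$ of $\mathcal G$ is the infimum of $\limsup_{t\to\infty}\operatorname{tr}\Sigma(t)$ over all on–off schedules.

## III. Transition Matrices of Switched Networks

In this section $w=0$. Let
$$S(s)=\begin{pmatrix}1&s\\0&1\end{pmatrix}.$$
We use the same symbol for the *drift* $(x,u)\mapsto(x+su,u)$ on $\mathbb R^{2N}$.

Suppose $U\subseteq\mathcal V$ has at least two vertices and induces a connected subgraph. Let $\mathcal W_U$ be the space of zero-sum vectors supported on $U$, and let $\mathcal Z_U=\mathcal W_U\oplus\mathcal W_U$.

**Definition III.1.** A *gate* on $U$ is a linear map of $\mathbb R^{2N}$ that fixes $\mathcal Z_U^\perp$ pointwise and maps $\mathcal Z_U$ to itself with determinant in $(0,1)$. A *layer* is a product of gates on disjoint sets. A *circuit of complexity $k$* is a product of at most $k$ layers in which every gate has $|U|\le k$, norm at most $k$, and determinant in $[1/k,1-1/k]$.

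A gate on an edge $e$ is specified by a $2\times2$ matrix $g$. It equals
$$g^e=I+(g-I)\otimes\Pi_e,\qquad \Pi_e=b_eb_e^\top/2 .$$
The next two lemmas are proved in Appendices A and B.

**Lemma III.1.** For each compact interval $\mathcal I\subset(0,1)$ there is a constant $C_{\mathcal I}$ with the following property. Suppose $g\in\mathbb R^{2\times2}$, $\det g\in\mathcal I$, and $T\ge C_{\mathcal I}(1+\|g\|^{1/2})$. Then some on–off schedule of an isolated edge, of duration exactly $T$, multiplies $(x_j-x_k,\dot x_j-\dot x_k)$ by $g$.

**Lemma III.2.** Every gate on $U$ is a product of gates on edges inside $U$. For a compact set of gates, the number of factors can be bounded and the factors taken from a compact set of gates.

**Theorem III.3.** For every $k$ there is $\tau_k$ such that the following holds for all $\tau\ge\tau_k$. For any circuit $G$ of complexity $k$ on any graph, some on–off schedule on $[0,\tau]$ has transition matrix $S(1)G$ in the coordinates $(x,\tau\dot x)$.

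*Proof:* There are finitely many graphs on at most $k$ vertices. By Lemma III.2, we may thus write $G$ as $l$ layers of edge gates from a compact set, where $l$ and the set depend only on $k$. Put
$$Y(t)=\begin{pmatrix}1&-t\\0&\tau\end{pmatrix},\qquad z_j(t)=Y(t)\begin{pmatrix}x_j\\ \dot x_j\end{pmatrix}.$$
The vector $z_j$ is constant while $j$ has no active link. The sum $z_j+z_{j'}$ is constant while $j$ and $j'$ are linked only to each other.

Let $t_i=i\tau/l$. During $[t_{i-1},t_i]$, use only the edges of layer $i$, which form a matching. To apply $g^e$ to $z$, the edge $e$ must produce the matrix $Y(t_i)^{-1}gY(t_{i-1})$. This matrix has determinant $\det g$ and norm $O_k(\tau)$. Lemma III.1 produces it in time exactly $\tau/l$, once $\tau/l$ exceeds a constant multiple of $\sqrt\tau$.

Hence $z(\tau)=Gz(0)$. Finally, $(x,\tau\dot x)$ equals $z(0)$ at time $0$ and $S(1)z(\tau)$ at time $\tau$. ∎

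**Corollary III.4.** Consider the on–off schedules of finite duration that keep some link on for a positive time. Their transition matrices on $\mathbf 1^\perp\oplus\mathbf 1^\perp$, in the coordinates $(x,\dot x)$, are exactly the maps with determinant in $(0,1)$.

*Proof:* By Liouville's formula, the determinant is $\exp(-\int\operatorname{tr}L(t)\,dt)$.

Conversely, let $0<\det G<1$. Theorem III.3, applied to the gate on $\mathcal V$ that acts as $S(-1)G$, shows that $D^{-1}GD$ is attainable for large $\tau$, where $D=\tau^{-1/2}I\oplus\tau^{1/2}I$. In particular, every block-diagonal $G$ is attainable. In general, take $\rho<1$ close to $1$, take $\tau$ large, and write $G=(\rho D)(D^{-1}\rho^{-2}GD)(\rho D^{-1})$. ∎

## IV. Biharmonic Distance in Switched Second-Order Consensus Dynamics

Our main theorem trades the biharmonic term against a resistance term.

**Theorem IV.1.** There are $\tau$ and $C$, depending only on $\Delta$, such that for every $\mathcal G$ and every $\gamma\in(0,\frac12]$, some $\tau$-periodic on–off schedule satisfies
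$$\Sigma(n\tau)\preceq C\big(\gamma^{-1}L^\dagger+\gamma L^{2\dagger}\big)\quad\text{for all integers }n\ge0, \tag{2}$$
$$\operatorname{tr}\Sigma(t)\le C\big(\gamma^{-1}H_{\rm FO}+\gamma H_{\rm SO}\big)\quad\text{for all }t\ge0. \tag{3}$$
Without noise, this schedule reaches consensus exponentially from every initial state.

**Corollary IV.2.** Every connected graph with degrees at most $\Delta$ satisfies
$$H_{\rm SW}\le C\sqrt{H_{\rm FO}H_{\rm SO}}. \tag{4}$$
For each pair $j,k$, some $\tau$-periodic on–off schedule has pairwise variance at most $C\sqrt{d_R(j,k)}\,d_B(j,k)$ at the times $n\tau$. For each $j$, some such schedule has vertex variance at most $C(L^\dagger_{jj}L^{2\dagger}_{jj})^{1/2}$ at these times.

*Proof:* Each bound supplied by Theorem IV.1 has the form $C(\gamma^{-1}h_1+\gamma h_2)$ with $h_1\le2\Delta h_2$. Take $\gamma^2=h_1/(8\Delta h_2)$. ∎

The next three subsections prove Theorem IV.1.

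### A. Construction of the Schedule

Put $m=800\Delta^2$. There are finitely many graphs with $N<m$. For these, keeping all links on gives $\Sigma(t)\preceq\frac12L^{2\dagger}\preceq CL^\dagger$, which suffices. Assume now that $N\ge m$. The following lemma is proved in Appendix C.

**Lemma IV.3.** There are a partition of $\mathcal V$ into connected *blocks* of sizes between $m$ and $\Delta m$, and a set $F$ of edges between blocks, such that:

1. Every vector $v$ that is constant on blocks satisfies $\sum_{e\in F}(b_e^\top v)^2\ge c\,v^\top Lv$.
2. Each edge of $F$ can be assigned to one of its two blocks so that no block receives more than $m-2$ edges.

Let $P$ be the orthogonal projection onto the block-constant vectors. Let $Q_i$ be the orthogonal projection onto the zero-sum vectors of block $i$, and put $Q=I-P=\sum_iQ_i$.

Write $u=\tau\dot x$ and $v=Pu$, and expand each $Q_iu$ in an orthonormal basis of the range of $Q_i$. For each edge $e$ assigned to block $i$, name one of these coordinates $\sigma_e$. Call the others *spare*. Every block has a spare coordinate.

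Color the blocks with $\chi=\Delta^2m+1$ colors so that adjacent blocks have different colors. Define $\beta>0$ by $2^{\chi+3}\Delta\beta^2=1$. Let $\Lambda=\beta^2L$, and let $B$ be the matrix with rows $\beta b_e^\top P$, $e\in F$.

The maps $I-Q_i\Lambda$ of one color commute, and their product is $I-(\sum Q_i)\Lambda$, because $Q_i\Lambda Q_{i'}=0$ for distinct nonadjacent blocks. Multiplying over the colors and expanding gives a map $I-\Gamma\Lambda$, where
$$\Gamma=Q\Gamma Q,\qquad \|\Gamma-Q\|\le2^\chi\|\Lambda\|\le\tfrac14. \tag{5}$$

Define three maps of $(x,v,\sigma)$:
$$\begin{aligned}
\mathsf D:&\quad x\leftarrow x+v/2,\qquad \sigma\leftarrow\sigma+Bv/2,\\
\mathsf K:&\quad v\leftarrow v-P\Lambda x-B^\top\sigma,\\
\mathsf R:&\quad x\leftarrow x-\Gamma\Lambda x,\qquad\sigma\leftarrow(1-\gamma)\sigma .
\end{aligned}$$
One period of the schedule will apply $\mathsf T=\mathsf R\mathsf U$, where $\mathsf U=\mathsf D\mathsf K\mathsf D$ is a leapfrog step. Mechanically, $\sigma_e$ is the tension in an extra spring that relaxes at rate $\gamma$.

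**Proposition IV.4.** For some $\tau$ depending only on $\Delta$, an on–off schedule on $[0,\tau]$ applies $\mathsf T$ to $(x,v,\sigma)$ and multiplies each spare coordinate by a number in $(0,\frac12]$.

*Proof:* We split the three maps into local pieces.

- The map $\mathsf D$ is the drift $S(1/2)$, followed first by all the maps $x\leftarrow x-Q_iu/2$, and then by the maps $\sigma_e\leftarrow\sigma_e+(Bv)_e/2$.
- The map $\mathsf K$ is the product, over edges between blocks, of $v\leftarrow v-Pb_e(\beta^2b_e^\top x+\beta\sigma_e)$, where $\sigma_e=0$ for $e\notin F$.
- The map $\mathsf R$ consists of the maps $x\leftarrow x-Q_i\Lambda x$, taken color by color, and the maps $\sigma_e\leftarrow(1-\gamma)\sigma_e$.

Each piece fixes $\mathcal Z_U^\perp$ and preserves $\mathcal Z_U$, where $U$ is one block, two adjacent blocks, or a block with its neighboring blocks. Each has norm at most $C$ and determinant in $[c,1]$. Follow each piece by halving the spare coordinates of one block in $U$. The result is a gate with determinant in $[c,\frac12]$. The maps $x\leftarrow x-Q_iu/2$ immediately cancel the contribution of the spare coordinates to the drift, so these coordinates do not affect $(x,v,\sigma)$.

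The pieces come in boundedly many consecutive families of commuting maps. Within a family, each set $U$ meets boundedly many others, so greedy coloring arranges the family in boundedly many layers.

Conjugation by a drift takes a gate to a gate with the same set $U$ and the same determinant. Moving the two drifts to the end therefore puts the product in the form $S(1)G$, where $G$ is a circuit of complexity at most $C$. Theorem III.3 completes the proof. ∎

We repeat this schedule periodically.

### B. Pairwise and Vertex Variance

The averages decouple from the dynamics, so we take $x,v\in\mathbf 1^\perp$. Write $|x|_\Lambda^2=x^\top\Lambda x$. The Poincaré inequality on the blocks, which are connected and of bounded size, and Lemma IV.3 give
$$|Qx|\le C|x|_\Lambda,\qquad |Px|_\Lambda\le C|x|_\Lambda,\qquad |Bx|\le|Px|_\Lambda\le C|Bx|. \tag{6}$$

For $z=(x,v,\sigma)$, put
$$y=\begin{pmatrix}\Lambda^{1/2}x\\ \sigma\end{pmatrix},\qquad E=\begin{pmatrix}\Lambda^{1/2}P\\B\end{pmatrix},\qquad M=I-\tfrac14E^\top E .$$
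Then $\|E\|^2\le\frac12$ and $\frac78I\preceq M\preceq I$. We use the energy norm $\|z\|^2=|y|^2+v^\top Mv$, its inner product $\langle\cdot,\cdot\rangle$, and a star for the corresponding adjoint.

Suppose $\mathsf U$ takes $(y,v)$ to $(y',v')$, and let bars denote averages of old and new values. Since $v'-v=-E^\top(y+Ev/2)$,
$$y'-y=E\bar v,\qquad M(v'-v)=-E^\top\bar y. \tag{7}$$
It follows that $\mathsf U$ preserves the energy norm.

**Lemma IV.5.** Let $z_0=(x_0,0,0)$ with $x_0\perp\mathbf 1$, and put $q=\gamma^{-1}|x_0|_\Lambda^2+\gamma|x_0|^2$. Then
$$\sum_{n\ge0}\|(\mathsf T^*)^nz_0\|^2\le Cq.$$

*Proof:* The adjoint $\mathsf R^*$ is $\mathsf R$ with $\Gamma^\top$ in place of $\Gamma$. The isometry $v\mapsto-v$ fixes $z_0$, commutes with $\mathsf R^*$, and conjugates $\mathsf U^*=\mathsf U^{-1}$ to $\mathsf U$. It therefore suffices to bound $\sum\|z_n\|^2$ for $z_n=\mathsf A^nz_0$, where $\mathsf A=\mathsf U\mathsf R^*$.

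*Step 1: dissipation.* Put $f=Q\Lambda x$. For every state $z$, (5) gives
$$\begin{aligned}\|z\|^2-\|\mathsf Az\|^2&=2f^\top\Gamma f-|\Gamma^\top f|_\Lambda^2+(2\gamma-\gamma^2)|\sigma|^2\\&\ge|Q\Lambda x|^2+\gamma|\sigma|^2 .\end{aligned}\tag{8}$$
Along every orbit of $\mathsf A$, with $\bar v_n=(v_n+v_{n+1})/2$,
$$P(x_{n+1}-x_n)=\bar v_n,\qquad \sigma_{n+1}-\sigma_n=B\bar v_n-\gamma\sigma_n. \tag{9}$$

*Step 2: an antiderivative.* Define $\hat z_0$ by $\hat v_0=Px_0$, $\hat\sigma_0=B\hat v_0/\gamma$, and
$$\Lambda\hat x_0=-\Gamma^{-\top}Qx_0-P\Lambda(Qx_0+\hat v_0/2)-(\gamma^{-1}-\tfrac12)B^\top B\hat v_0. \tag{10}$$
Here $\Gamma^\top$ is inverted on the range of $Q$. The right side is orthogonal to $\mathbf 1$, so a solution $\hat x_0\perp\mathbf 1$ exists.

The $Q$-component of (10) gives $\Gamma^\top\Lambda\hat x_0=-Qx_0$. Thus
$$\mathsf D\mathsf R^*\hat z_0=\big(\hat x_0+Qx_0+\hat v_0/2,\ \hat v_0,\ (\gamma^{-1}-\tfrac12)B\hat v_0\big).$$
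The $P$-component of (10) says that $\mathsf K$ fixes this state. Applying $\mathsf D$ again gives $\mathsf A\hat z_0=\hat z_0+z_0$. Hence $\hat z_n=\mathsf A^n\hat z_0$ satisfies $\hat z_{n+1}-\hat z_n=z_n$.

Pairing (10) with $\hat x_0$ and using (6) gives $|\hat x_0|_\Lambda\le C\gamma^{-1}|x_0|_\Lambda$. The same bound holds for $|\hat\sigma_0|$, and $|\hat v_0|\le|x_0|$. Therefore
$$\|z_0\|^2\le\gamma q,\qquad\|\hat z_0\|^2\le Cq/\gamma. \tag{11}$$

*Step 3: potential energy.* Summing (8) along both orbits and using (11), we obtain
$$\sum_n\big(|Q\Lambda x_n|^2+|\sigma_n|^2+\gamma^2|\hat\sigma_n|^2\big)\le Cq.$$
Equation (9) for the orbit $\hat z_n$ gives
$$Px_n=(\hat v_n+\hat v_{n+1})/2,\qquad Bx_n=\sigma_n+\gamma\hat\sigma_n. \tag{12}$$
By (6), $\sum|Px_n|_\Lambda^2\le Cq$. Moreover,
$$|x_n|_\Lambda^2=x_n^\top\Lambda Px_n+(Q\Lambda x_n)^\top Qx_n\le|x_n|_\Lambda\big(|Px_n|_\Lambda+C|Q\Lambda x_n|\big).$$
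Consequently, $\sum|y_n|^2\le Cq$.

*Step 4: kinetic energy.* By (7), $M(v_{n+1}-v_n)=-E^\top\bar y_n$. Here $2|\bar y_n|\le|y_n|+|y_{n+1}|$, because $\mathsf R^*$ does not increase $|y|$.

Put $\psi_n=\hat v_n^\top Mv_n$. By (12), $\hat v_{n+1}=Px_n+v_n/2$, and by (6), $|EPx_n|\le C|y_n|$. Hence
$$\begin{aligned}\psi_{n+1}-\psi_n&=v_n^\top Mv_n-\big(E(Px_n+v_n/2)\big)^\top\bar y_n\\&\ge\tfrac12|v_n|^2-C\big(|y_n|^2+|y_{n+1}|^2\big).\end{aligned}$$
By (8) and (11), $|\psi_n|\le\|\hat z_0\|\|z_0\|\le Cq$. Summation gives $\sum|v_n|^2\le Cq$. ∎

*Proof of (2):* The noisy states $\zeta_n=(x,v,\sigma)(n\tau)$ satisfy $\zeta_{n+1}=\mathsf T\zeta_n+\xi_n$, with independent centered $\xi_n$. Their covariance is at most $CI$, because $\tau$ and the norm of the system matrix of (1) are at most $C$. The Gram matrix of the energy inner product is at most $I$, so $\operatorname{Var}\langle z,\xi_n\rangle\le C\|z\|^2$ for every $z$.

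Given $b\perp\mathbf 1$, take $z_0=(\Lambda^\dagger b,0,0)$. Then $b^\top x(n\tau)=\langle z_0,\zeta_n\rangle$, and Lemma IV.5 yields
$$b^\top\Sigma(n\tau)b\le C\sum_{i<n}\|(\mathsf T^*)^iz_0\|^2\le C\,b^\top(\gamma^{-1}L^\dagger+\gamma L^{2\dagger})b.\qquad∎$$

### C. Total Variance

To bound the variance within a period, we must also control the velocities.

*Proof of (3) and of convergence:* Let $(x_n,v_n,\sigma_n)$ now denote $\zeta_n$, and put $h=\gamma^{-1}H_{\rm FO}+\gamma H_{\rm SO}$. By (2), $\mathbb E|x_n|^2\le Ch$. Also $N/\gamma\le Ch$, because $H_{\rm FO}\ge(N-1)/(4\Delta)$.

With $s_n=\sigma_n-(1-\gamma)Bx_n$, the definition of $\mathsf T$ gives
$$\begin{aligned}s_{n+1}&=(1-\gamma)(s_n-\gamma Bx_n)+\xi_n',\\ Mv_n&=P(x_{n+1}-x_n)+\tfrac12E^\top y_n+\xi_n'',\end{aligned}\tag{13}$$
where $\xi_n'$ and $\xi_n''$ are images of $\xi_n$ under linear maps of norm at most $C$.

Solving the first equation gives $\mathbb E|s_n|^2\le2\sup_i\mathbb E|Bx_i|^2+CN/\gamma$, so $\mathbb E|\sigma_n|^2\le Ch$. The second then gives $\mathbb E|v_n|^2\le Ch$. The spare coordinates have total variance at most $CN$. Within one period, the mean square of the centered state grows by at most a factor $C$ and an additive term $CN$. This proves (3).

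Without noise, Lemma IV.5 gives $b^\top x_n=\langle(\mathsf T^*)^nz_0,\zeta_0\rangle\to0$ for every initial state. By (13), $\sigma_n$ and $v_n$ also tend to zero, as do the spare coordinates. The period map on $\mathbf 1^\perp\oplus\mathbf 1^\perp$ thus has spectral radius less than one. ∎

### D. A Lower Bound

Let $n_j(r)$ be the number of vertices within graph distance $r$ of $j$.

**Theorem IV.6.** For every schedule, every vertex $j$, and every $T\ge N$,
$$\Sigma_{jj}(T)\ge c\sum_{r\ge0:\ n_j(r)\le N/2}\frac{(r+1)^2}{n_j(r)} .$$

*Proof:* Let $g_k(t)$ be the response of $x_j(T)$ to a unit velocity impulse at vertex $k$ and time $T-t$. Uniform motion solves the noise-free system, so $\sum_kg_k(t)=t$. The average position responds by $t/N$. Hence
$$\Sigma_{jj}(T)=\int_0^T\sum_k\big(g_k(t)-t/N\big)^2dt.$$

The system matrix has absolute row sums at most $\alpha=4\Delta$. The $n$th term of the Peano–Baker series therefore has absolute row sums at most $(\alpha t)^n/n!$. It contributes to $g_k$ only if $n\ge\operatorname{dist}(j,k)+1$. With $a=25\alpha^2$,
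$$\sum_{k:\ \operatorname{dist}(j,k)>at}|g_k(t)|\le\alpha t\sum_{i>at}\frac{(\alpha t)^i}{i!}\le\alpha t\sum_{i\ge1}\Big(\frac{\mathrm e\alpha}{a}\Big)^i\le\frac t4 .$$

Let $r=\lfloor at\rfloor$, and suppose $n_j(r)\le N/2$. Then the sum of $g_k(t)-t/N$ over the ball of radius $r$ is at least $t/4$. By Cauchy–Schwarz, the integrand is at least $t^2/(16n_j(r))$. Integrating over $[r/a,(r+1)/a)\subset[0,T]$ proves the theorem with $c=1/(48a^3)$. ∎

**Corollary IV.7.** On a family of connected graphs of bounded degree, $H_{\rm SO}/H_{\rm SW}$ is bounded if and only if $H_{\rm SO}/N$ is bounded.

*Proof:* The term $r=0$ gives $H_{\rm SW}\ge cN$. By Cauchy–Schwarz, $H_{\rm FO}^2\le NH_{\rm SO}/2$, so (4) gives $H_{\rm SO}/H_{\rm SW}\ge c(H_{\rm SO}/N)^{1/4}$. ∎

## V. Resistance Distance in Switched First-Order Consensus Dynamics

For the system $\dot x=-L(t)x+w$, the value determined by resistance distances cannot be improved by more than a constant factor. No degree bound is needed.

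**Theorem V.1.** For every connected graph, every schedule, and every $T\ge2/\lambda_1$, the first-order system satisfies $\mathbb E|\Pi x(T)|^2\ge\frac23H_{\rm FO}$.

*Proof:* Let $\Phi$ be the transition matrix, and let $\phi_i$ be orthonormal eigenvectors of $L$. For $p(t)=\Phi(t,s)\phi_i$, completing the square gives
$$\frac d{dt}|p-\phi_i|^2=-2(p-\phi_i)^\top L(t)p\le\tfrac12\phi_i^\top L(t)\phi_i\le\frac{\lambda_i}2 .$$
Thus $|p(T)|\ge1-\sqrt{\lambda_i(T-s)/2}$, and
$$\mathbb E|\Pi x(T)|^2=\sum_{i\ge1}\int_0^T|\Phi(T,s)\phi_i|^2ds\ge\sum_{i\ge1}\int_0^{2/\lambda_i}\big(1-\sqrt{\lambda_it/2}\big)^2dt=\sum_{i\ge1}\frac1{3\lambda_i}.\qquad∎$$

## VI. Analytical Examples

### A. Cycle and Path

**Theorem VI.1.** The cycle and the path on $N$ vertices have $H_{\rm SW}=\Theta(N^3)$.

*Proof:* Both graphs have $H_{\rm FO}=\Theta(N^2)$ and $H_{\rm SO}=\Theta(N^4)$ [1], so (4) gives the upper bound. The lower bound follows from Theorem IV.6 and $n_j(r)\le2r+1$. ∎

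On the cycle, vertices at graph distance $l$ have static pairwise variance $\Theta(l^2N)$ [1]. With $\gamma=1/N$, (2) gives $O(lN)$ at the times $n\tau$, for all pairs simultaneously.

### B. Torus

The two-dimensional square torus has $H_{\rm FO}=\Theta(N\log N)$ and $H_{\rm SO}=\Theta(N^2)$ [2]. Since $n_j(r)\le(2r+1)^2$, we obtain
$$cN^{3/2}\le H_{\rm SW}\le CN^{3/2}\sqrt{\log N}.$$
In three dimensions, $H_{\rm FO}=\Theta(N)$ and $H_{\rm SO}=\Theta(N^{4/3})$. The same argument gives $cN\log N\le H_{\rm SW}\le CN^{7/6}$.

### C. Expander with Pendant Paths

For each even $n\ge4$, there is a cubic graph on $n$ vertices whose spectral gap is at least an absolute positive constant [14]. Make each of its vertices the endpoint of a separate path with $\ell\ge1$ vertices. The resulting graph has degrees at most four.

**Theorem VI.2.** Uniformly in $n$ and $\ell$, this graph has
$$H_{\rm FO}=\Theta(n\ell^2),\qquad H_{\rm SO}=\Theta(n\ell^4),\qquad H_{\rm SW}=\Theta(n\ell^3).$$

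*Proof:* The Laplacian is orthogonally similar to the direct sum of the matrices $L^{\rm path}_\ell+\mu e_0e_0^\top$, where $\mu$ runs over the Laplacian eigenvalues of the cubic graph. For $\mu>0$, the inverse has entries $1/\mu+\min(i,k)$, $0\le i,k<\ell$. Its trace is $\Theta(\ell^2)$ and its squared Frobenius norm is $\Theta(\ell^4)$. The summand with $\mu=0$ contributes $O(\ell^2)$ and $O(\ell^4)$. This gives the two static values, and (4) bounds $H_{\rm SW}$ from above.

A vertex at depth $i$ on a path has $n_j(r)\le\min(2r+1,\ell)$ for $r\le i$. By Theorem IV.6, its variance is at least $c(i+1)^2$. Summing over the vertices gives the lower bound. ∎

Every graph with degrees at most $\Delta$ satisfies $H_{\rm FO}/(2\Delta)\le H_{\rm SO}\le2H_{\rm FO}^2$. Choosing $\ell$ of order $(H_{\rm SO}/H_{\rm FO})^{1/2}$ and $n$ of order $H_{\rm FO}^2/H_{\rm SO}$ matches both of its static variances up to constants. Thus (4) is attained, up to constants, for every feasible pair of orders.

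## VII. Conclusion

For bounded-degree networks, the static total variance of [1] is optimal in order among on–off schedules exactly when it is $O(N)$. Periodic switching reduces it to at most a constant times the geometric mean of the first- and second-order values, and no better bound follows from the orders of those two values alone. First-order systems admit no comparable gain.

We have not determined $H_{\rm SW}$ for every individual graph, and a polynomial gap remains for the three-dimensional torus. It is also open whether the constant in (4) must depend on the degree, and how much of the gain survives timing errors.

## Appendix A: Proof of Lemma III.1

The difference $r=x_j-x_k$ obeys $\ddot r=0$ when the edge is off, and $\ddot r=-2r-2\dot r$ when it is on. The transition matrices are $S(s)$ and $\mathrm e^{-t}W(t)$, where
$$W(t)=\begin{pmatrix}\cos t+\sin t&\sin t\\-2\sin t&\cos t-\sin t\end{pmatrix},\qquad\det W(t)=1.$$
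Call the total on-time of a schedule its *cost*, and the product of its factors $W$ and $S$ its *shape*. We need cost $\kappa=-\frac12\log\det g$, shape $\hat g=\mathrm e^\kappa g$, and duration $T$. The cost $\kappa$ lies in an interval $[\kappa_0,\kappa_1]\subset(0,\infty)$ determined by $\mathcal I$. Fix $\eta=\min(1,\kappa_0/1920)$. Implied constants below depend only on $\mathcal I$.

*Loops.* For $0<t<\pi/2$, the matrix $W(t)S(\cot t)$ has trace zero and determinant one. Therefore $(W(t)S(\cot t))^4=I$. We call this schedule a *loop* with parameter $t$. Its cost is $4t$ and its duration is $4(t+\cot t)$.

*Shears.* Given any real $s$, take the loop with $\cot t=\max(|s|,\cot\eta)$, and change the length of its first off-interval by $s$. This gives shape $S(s)$ at cost at most $4\eta$ and duration $O(1+|s|)$.

With $\nu=2\sin\eta$, suitable constants $s_1,s_2$ give
$$J=S(s_1)W(\eta)S(s_2)=\begin{pmatrix}0&1/\nu\\-\nu&0\end{pmatrix},\qquad JS(s)J^3=S(-\nu^2s)^\top.$$
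Hence every upper or lower shear with parameter $s$ is available at cost at most $40\eta$ and duration $O(1+|s|)$.

*The shape.* By the singular value decomposition, $\hat g$ is a product of two rotations and two copies of $\operatorname{diag}(b,1/b)$, where $b=\|\hat g\|^{1/2}\ge1$. Each rotation is the square of a rotation through an angle $|\theta|\le\pi/2$, which equals $S(-\tan\frac\theta2)S(\sin\theta)^\top S(-\tan\frac\theta2)$. Also,
$$\operatorname{diag}(b,b^{-1})=\omega(b)\,\omega(-1),\qquad\omega(b)=S(b)S(-b^{-1})^\top S(b). \tag{14}$$
So $\hat g$ is a product of 24 shears with parameters of size at most $b$. It is obtained at cost at most $960\eta\le\kappa/2$ and duration $O(1+\|g\|^{1/2})$.

*The cost and duration.* Let $\kappa'\in[\kappa_0/2,\kappa_1]$ be the remaining cost, and fix an integer $l>1+\kappa_1$. Append one loop with parameter $\theta\in(0,\kappa'/(4l)]$ and $l-1$ loops with parameter $(\kappa'/4-\theta)/(l-1)$. They leave the shape unchanged and cost exactly $\kappa'$. Their duration is continuous in $\theta$, is $O(1)$ at $\theta=\kappa'/(4l)$, and tends to infinity as $\theta\to0$. Some $\theta$ therefore makes the total duration exactly $T$. ∎

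## Appendix B: Proof of Lemma III.2

Write $\mathcal W=\mathcal W_U$ and $\mathcal Z=\mathcal Z_U$. Let $\mathcal S$ be the semigroup generated by the edge gates inside $U$, and let $\overline{\mathcal S}$ be its closure in $GL(\mathcal Z)$.

*Step 1: $\overline{\mathcal S}$ contains every map with determinant in $(0,1]$.* For each edge $e$, it contains $g^e$ whenever $0<\det g\le1$. The map $(-I)^e$ exchanges the ends of $e$. Since $U$ is connected, $\overline{\mathcal S}$ contains all permutations of $U$. By conjugation, it contains these maps $g^e$ for all pairs $e$ in $U$.

The projections $\Pi_e$ span the symmetric operators on $\mathcal W$. Thus $\overline{\mathcal S}$ contains
$$\begin{pmatrix}I&Y\\0&I\end{pmatrix},\qquad\begin{pmatrix}I&0\\Y&I\end{pmatrix}\tag{15}$$
for all symmetric $Y$. The block form of (14) gives $Y\oplus Y^{-1}$ for invertible symmetric $Y$. Every real square matrix is a product of two symmetric matrices, so we obtain $X\oplus X^{-\top}$ for all $X\in GL(\mathcal W)$.

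Conjugate $\operatorname{diag}(\rho,1)^e$, $0<\rho<1$, by these maps. This gives $(I+pq^\top)\oplus I$ for all $p,q\in\mathcal W$ with $-1<q^\top p<0$, and in the limit for $q^\top p=0$. The latter maps generate $SL(\mathcal W)\oplus I$.

Conjugating (15) by $X\oplus I$, $X\in SL(\mathcal W)$, replaces $Y$ by $XY$ or $YX^{-1}$. We thereby obtain (15) for every $Y$ of rank one, and by multiplication for every $Y$. These block shears generate $SL(\mathcal Z)$. One further edge gate adjusts the determinant.

*Step 2: $\mathcal S$ has interior points with determinant close to one.* Let $\mathcal H$ be the group generated by $\mathcal S$. Fix an edge $e$ and the rank-one projection $R=\operatorname{diag}(1,0)\otimes\Pi_e$. By Step 1, the linear span of $\{XRX^{-1}:X\in\mathcal H\}$ contains all rank-one idempotents. It is therefore the space of all operators on $\mathcal Z$.

Choose a basis $X_iRX_i^{-1}$ of this space. The map $(t_i)\mapsto\prod_iX_i(I+t_iR)X_i^{-1}$ has surjective derivative at zero. It factors through a polynomial map
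$$\Psi(g_1,\dots,g_l)=g_1^{e_1}\cdots g_l^{e_l}$$
for a fixed sequence of edges. The derivative of $\Psi$ is thus surjective at one point, and hence on a dense set. In particular, it is surjective at tuples arbitrarily near $(I,\dots,I)$ with all $\det g_i<1$.

*Step 3: exact factorization.* Let $0<\det G<1$. Choose a tuple as in Step 2 whose product $G_0$ has $\det G_0>\det G$. A compact neighborhood of this tuple, consisting of tuples of gates, is mapped onto a neighborhood $\mathcal N$ of $G_0$.

By Step 1, $GG_0^{-1}\in\overline{\mathcal S}$. Hence some $G_1\in\mathcal S$ has $G_1^{-1}G$ in the interior of $\mathcal N$. Every element of the neighborhood $G_1\mathcal N$ of $G$ is a product of a fixed number of edge gates from a compact set. Finitely many such neighborhoods cover any compact set of gates. ∎

## Appendix C: Proof of Lemma IV.3

Take a spanning tree, and delete edges for as long as all components keep at least $m$ vertices. In a final component, every edge has a side with fewer than $m$ vertices. Direct each edge away from such a side. At a sink, every branch has fewer than $m$ vertices, so the component has at most $\Delta m$ vertices. These components are the blocks. If there is only one, take $F=\emptyset$.

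Otherwise, contract the blocks and discard loops. The resulting multigraph has degrees at most $\Delta^2m$. Let $\tilde L$ be its Laplacian, $\tilde b_e$ its incidence vectors, and $\tilde L_A$ the Laplacian of an edge set $A$. The vectors $f_e=(\tilde L^\dagger)^{1/2}\tilde b_e$ satisfy $\sum f_ef_e^\top\preceq I$. Put $p=1/(3\Delta^2)$. Call $e$ *light* if $|f_e|^2\le p/64$, and *heavy* otherwise.

We use the following theorem of Kyng, Luh, and Song [13, Theorem 1.4]. For any vectors $f_e$ and independent finitely supported real random variables $\xi_e$, some outcome satisfies
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)f_ef_e^\top\Big\|\le4\Big\|\sum_e\operatorname{Var}(\xi_e)(f_ef_e^\top)^2\Big\|^{1/2}.$$
Apply it to Bernoulli variables of mean $p$ on the light edges. The right side is at most $p/2$, so some set $F_0$ of light edges satisfies
$$-\tfrac p2\tilde L\preceq\tilde L_{F_0}-p\tilde L_{\rm light}\preceq\tfrac p2\tilde L.$$
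Let $F$ consist of $F_0$ and all heavy edges. Then $\tilde L_F\succeq\frac p2\tilde L$, which is the first assertion.

The diagonal entries of $\tilde L_{F_0}\preceq\frac{3p}2\tilde L$ show that each block meets at most $m/2$ edges of $F_0$. Assign these edges arbitrarily.

For the edges within any set of $s$ blocks, $\sum f_ef_e^\top$ has rank less than $s$ and norm at most one. Hence fewer than $64s/p$ of these edges are heavy, and some block of the set meets fewer than $128/p=384\Delta^2$ of the heavy ones. Starting from the set of all blocks, repeatedly choose such a block, assign its remaining heavy edges to it, and remove it. Each block receives at most $m/2+384\Delta^2\le m-2$ edges in total. ∎
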